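\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\nR}{\nabla\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bb}{\bar{\beta}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\proofpart}[2]{\par\medskip\noindent\textit{Part #1.} \textbf{#2}}

\title{An Averaged Lyapunov Linesearch for Mini-Batch Momentum and Adam:\\
Convergence of Bounded Iterates on Nonsmooth Tame Functions}
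\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bensaid, Po\"ette and Turpault tune the time step of Momentum by requiring each iteration to dissipate mechanical energy. Their analysis needs a smooth cost and exact gradients, and their rule can stall on a convex piecewise linear function. We introduce an averaged form of this rule, checked once per epoch, for Momentum and for Adam (without bias correction, and with averaging weights tied to the time step). On every finite sum of locally Lipschitz functions definable in an o-minimal structure, and for every ordering of the mini-batches within the epochs, bounded iterates have finite length and converge to a critical point in the sense of conservative fields. This covers ReLU networks trained by backpropagation. Coercivity implies boundedness, and every local minimizer is Lyapunov stable. After $n$ epochs the cost exceeds its limit by at most $\mathcal{O}(n^{-\kappa})$, for all $\kappa<1/5$. If the mini-batch costs are smooth near the limit and satisfy a strong growth condition, the same rule keeps the time step away from zero and recovers the classical {\L}ojasiewicz rates.
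\end{abstract}

\noindent\textbf{AMS classification:} 90C26, 49J52, 68T07, 65K05, 03C64

\section{Introduction}
\label{intro}

\paragraph*{Lyapunov linesearches}
~~\\
Training a neural network amounts to minimizing an average over $M$ mini-batches,
\begin{equation*}
\R(\theta)=\frac1M\sum_{i=1}^M\R_i(\theta),\qquad \theta\in\Rb^N,
\end{equation*}
usually with Momentum or Adam \cite{Adam} and a hand-tuned learning rate. Bensaid, Po\"ette and Turpault \cite{BPT} replace the tuning by a principle: the algorithm should dissipate a Lyapunov function as its differential equation does. For Momentum with friction $\bb$,
\begin{equation*}
v_{n+1}=(1-\bb\eta_n)v_n+\eta_n\nR(\theta_n),\qquad \theta_{n+1}=\theta_n-\eta_nv_{n+1},
\end{equation*}
they start from $\eta_n=\min(f_2\eta_{n-1},1/\bb)$, or from $1/\bb$ if $n=0$. They divide it by $f_1$ until the energy $V_n=\R(\theta_n)+\|v_n\|^2/2$ satisfies
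\begin{equation}
V_n-V_{n+1}\geq\lambda\bb\eta_n\|v_{n+1}\|^2.
\label{BPT_rule}
\end{equation}
They prove convergence of the iterates, with rates, when $\R$ is coercive, $\nR$ is locally Lipschitz and a {\L}ojasiewicz inequality holds. This extends the theory of \cite{Absil} for descent methods. Two features of actual training are left out: \textbf{ReLU networks are not differentiable}, and \textbf{each update sees only one mini-batch}.

\paragraph*{Nonsmooth results}
~~\\
For locally Lipschitz tame functions, the results we know on subgradient and momentum iterations use time steps that are not chosen by a linesearch.
\begin{itemize}
\item With vanishing steps, cluster points of bounded sequences are critical for the stochastic subgradient method \cite{DDKL,BP}, incremental methods \cite{Pauwels}, Momentum \cite{Le} and Adam \cite{Xiao}. See \cite{Liu} for approximate stationarity of Adam.
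\item Convergence of the whole sequence is harder. The nonsmooth Kurdyka--{\L}ojasiewicz (KL) inequality \cite{BDLS} does not imply it \cite{Rios}. Lai and Song \cite{LaiSong} prove it for the full-batch subgradient method with steps of order $1/k$, in polynomially bounded structures. Chzhen and Schechtman \cite{ChzhenSchechtman} recover this result in their study of rates for semialgebraic functions.
\item With a constant step, a local minimizer can be unstable for the subgradient method \cite{JoszLai}.
\end{itemize}
For smooth finite sums, random reshuffling with a prescribed schedule converges under the KL inequality \cite{LMQ}.

\paragraph*{Tuning the time step}
~~\\
The gradient method with an Armijo--Wolfe linesearch can converge to a noncritical point of a convex piecewise linear function \cite{Asl}. The classical remedies, gradient sampling \cite{BLO} and bundle techniques, combine several subgradients in a quadratic program. Noll \cite{Noll} obtains convergence of the iterates of a nonsmooth descent method under an additional structural hypothesis. With mini-batches, Armijo rules are mostly analysed for smooth costs under interpolation \cite{Vaswani}; see \cite{ZSG} for momentum. Acceptance tests at the end of each epoch are used in \cite{Liuzzi}, also for smooth costs.

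This leads to the question: \textbf{can energy dissipation alone tune Momentum and Adam so that their iterates converge on nonsmooth costs, with mini-batches and without interpolation?}

\paragraph*{Our Results}
~~\\
The answer is yes if the two sides of \eqref{BPT_rule} are averaged in time. All the statements below concern locally Lipschitz definable $\R_i$, and epochs that visit each mini-batch once in an arbitrary order.
\begin{enumerate}
\item Section \ref{sec_rule} defines the rule for Momentum and for a version of Adam. It uses two scalar moving averages and one evaluation of $\R$ per trial epoch. No constant of the problem is needed.
\item Bounded trajectories have \textbf{finite length and converge to a critical point} in the sense of Definition \ref{def_critical} (Theorem \ref{main_th}). Coercivity implies boundedness. For Momentum, the only alternative to convergence is escape to infinity.
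\item \textbf{Every local minimizer is Lyapunov stable}, whether or not it is isolated (Theorem \ref{stability_th}).
\item Along bounded trajectories, the excess cost is $\mathcal{O}(n^{-\kappa})$ for every $\kappa<1/5$. This \textbf{exponent depends neither on the function nor on the dimension}. In polynomially bounded structures the iterates also converge at a polynomial rate (Theorem \ref{rate_th}).
\item If the $\R_i$ are smooth near the limit and satisfy strong growth, the time step does not vanish and \textbf{the linear and sublinear rates of \cite{BPT} hold with mini-batches} (Theorem \ref{smooth_th}).
\end{enumerate}
The proofs rest on a discrete chain rule with error $\mathcal{O}(\sqrt{\eta})$ (Lemma \ref{chain_lemma}) and on a KL inequality for averages of subgradients (Lemma \ref{KL_lemma}).

\section{Averaging the Lyapunov Inequality}
\label{sec_rule}

\paragraph*{Failure of the pointwise rule}
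~~\\
Consider the convex coercive function $\R(x,y)=\max(x,\,y-2x,\,|x|+|y|-10)$. Apply \eqref{BPT_rule} with $\bb\geq1$, $\lambda<1/2$, $f_1=f_2=2$, $v_0=0$ and $\theta_0=(\frac43\bb^{-2},0)$. The first trial $\eta_0=1/\bb$ is accepted. From then on $v_n=(1/\bb,0)$, and by induction
\begin{equation*}
\theta_n=(x_n,0),\qquad x_n=\tfrac43\,4^{-n}\bb^{-2},\qquad \eta_n=4^{-n}/\bb.
\end{equation*}
Indeed, for $n\geq1$ a trial $\eta\geq2\cdot4^{-n}/\bb$ leads to $x\leq-x_n/2$, where $\R\geq x_n$, so it is rejected. The next trial is accepted. Thus $\R$ is differentiable at every iterate, and yet $\theta_n$ tends to the origin, which is not critical. The total time $\sum\eta_n$ is finite.

The continuous trajectory crosses the kink and keeps losing energy. A discrete step across the kink makes an error of order $\eta$, which is also the order of the dissipation in one step. We therefore let the error be compensated by the dissipation of earlier steps.

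\paragraph*{Discretization}
~~\\
Fix $\bb>0$, $\epsilon_a>0$ and $\gamma\in[0,1]$. Epoch $n$ consists of the steps $k\in\B_n\coloneqq\{nM,\dots,nM+M-1\}$, and $(i_k)_{k\in\B_n}$ is a permutation of $\{1,\dots,M\}$. The epoch has a \emph{duration} $h_n\in\,]0,1/2]$. Each of its steps has duration $\tau_k\coloneqq h_n/M$ and time step $\eta_k\coloneqq\tau_k/\bb$. Given a generalized gradient $g_k$ of $\R_{i_k}$ at $\theta_k$, the update is
\begin{equation}
\left\{
\begin{array}{l}
v_{k+1}=(1-\tau_k)v_k+\eta_kg_k,\\[2pt]
s_{k+1}=(1-\gamma\tau_k)s_k+\gamma\tau_kg_k^2,\\[2pt]
\theta_{k+1}=\theta_k-\eta_kP_{k+1}v_{k+1},
\end{array}
\right.
\qquad P_k\coloneqq\operatorname{diag}\left(\frac{1}{\epsilon_a+\sqrt{s_k}}\right),
\label{update}
\end{equation}
with componentwise operations and $s_0\geq0$. The case $\gamma=0$, $s_0=0$, $\epsilon_a=1$ is Momentum. The case $\gamma>0$ is Adam without bias correction, with first moment $\bb v_k$ and weights $\beta_1=1-\tau_k$, $\beta_2=1-\gamma\tau_k$. The affine link between the weights and the time step is that of \cite{BPT}.

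Let $T_k\coloneqq\frac12v_k\cdot P_kv_k$ be the kinetic energy. For each epoch, define the energy, the dissipation and the running loss by
\begin{equation*}
V_n\coloneqq\R(\theta_{nM})+T_{nM},\qquad
d_n\coloneqq\sum_{k\in\B_n}\tau_kT_{k+1},\qquad
L_n\coloneqq\frac1M\sum_{k\in\B_n}\R_{i_k}(\theta_k).
\end{equation*}
This energy is the usual Lyapunov function of the Adam differential equation \cite{BarakatBianchi}.

\paragraph*{The averaged rule}
~~\\
Fix $\lambda\in\,]0,1[$, $f_1,f_2>1$ and $r_0=m_0>0$. We keep moving averages of the observed energy decrease and of the dissipation:
\begin{equation}
r_{n+1}=(1-h_n)r_n+V_n-V_{n+1},\qquad m_{n+1}=(1-h_n)m_n+d_n.
\label{averages}
\end{equation}
A trial epoch is accepted if it satisfies both
\begin{gather}
r_{n+1}\geq\Lambda(h_n)\,m_{n+1},\qquad\text{where }\Lambda(h)\coloneqq\lambda+\frac{1-\lambda}{\log_2(2/h)},
\label{test1}\\
|L_n-\R(\theta_{nM})|+d_n\leq r_n.
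\label{test2}
\end{gather}
Otherwise $h_n$ is divided by $f_1$ and the epoch is run again from the same state. As in \cite{BPT}, the first trial is $\min(f_2h_{n-1},1/2)$, or $1/2$ if $n=0$. The method is written out as Algorithm \ref{algo} in Appendix \ref{app_algo}.

Inequality \eqref{test1} is the averaged form of \eqref{BPT_rule}. The function $\Lambda$ increases from $\lambda$ to $1$ on $]0,1]$. So \textbf{long steps face a stricter Armijo constant than short ones}, and they leave a reserve with which short steps can cross kinks. Inequality \eqref{test2} is a safeguard that limits what a single epoch can do.

The quantity that decreases is
\begin{equation*}
E_n\coloneqq V_n+r_n,\qquad\text{which satisfies }E_{n+1}=(1-h_n)E_n+h_nV_n.
\end{equation*}
Comparing the objective with its own moving average is the idea of Zhang and Hager \cite{ZH}. Here the average is taken in the time of the differential equation, so it spans more iterations when the steps are short.

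\section{Analysis of the Averaged Rule}
\label{sec_analysis}

\begin{assumption}
\label{ass_field}
Each $\R_i$ is locally Lipschitz, and $g_k\in D_{i_k}(\theta_k)$, where $D_i$ is a convex-valued conservative field for $\R_i$ \cite{BP}. That is, $D_i:\Rb^N\rightrightarrows\Rb^N$ is locally bounded, has a closed graph and nonempty convex values, and for every absolutely continuous curve $x$ and almost every $t$,
\begin{equation}
\frac{d}{dt}\R_i(x(t))=g\cdot x'(t)\quad\text{for all }g\in D_i(x(t)).
\label{chain_rule}
\end{equation}
\end{assumption}

\begin{assumption}
\label{ass_tame}
The restrictions of the $\R_i$ and $D_i$ to closed balls are definable in one o-minimal structure on the real field.
\end{assumption}

For locally Lipschitz definable $\R_i$, one may take the Clarke subdifferential $D_i=\partial\R_i$. For a network, one may take the convex hull of the backpropagation field \cite{BP}. Networks and losses built from ReLU, maxima and analytic functions are covered by the structure of globally subanalytic sets, which is polynomially bounded \cite{DM}.

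\begin{definition}
\label{def_critical}
A point $\theta$ is \emph{critical} if $0\in\frac1M\sum_iD_i(\theta)$.
\end{definition}

This is the usual notion for incremental methods. For $M=1$ and $D_1=\partial\R$ it is Clarke criticality. In all the statements, the permutations and the vectors $g_k\in D_{i_k}(\theta_k)$ are arbitrary and may change from one trial to the next.

\begin{theorem}
\label{main_th}
Assume \ref{ass_field} and \ref{ass_tame}. Every linesearch of Algorithm \ref{algo} terminates. If $(\theta_k)$ is bounded, then
\begin{equation*}
\sum_k\eta_k=+\infty,\qquad\sum_k\|\theta_{k+1}-\theta_k\|<+\infty,
\end{equation*}
and $(\theta_k,v_k)$ converges to $(\theta^*,0)$ with $\theta^*$ critical. The sequence $(\theta_k)$ is bounded in each of the following cases:
\begin{itemize}
\item $\R$ is coercive;
\item $\gamma=0$ and $\|\theta_{nM}\|$ does not tend to $+\infty$.
\end{itemize}
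\end{theorem}
\begin{proof}
See Appendix \ref{app_convergence}.
\end{proof}

Backpropagation may return vectors that are not Clarke subgradients. For almost every initialization this has no effect.

\begin{corollary}
\label{clarke_cor}
Assume \ref{ass_field} and \ref{ass_tame}. For Lebesgue almost every $(\theta_0,v_0,s_0)$, the limit of every bounded trajectory satisfies $0\in\frac1M\sum_i\partial\R_i(\theta^*)$. If $\gamma=0$, this holds for each fixed $s_0$ and almost every $(\theta_0,v_0)$.
\end{corollary}
\begin{proof}
See Appendix \ref{app_convergence}.
\end{proof}

\begin{theorem}
\label{stability_th}
Assume \ref{ass_field} and \ref{ass_tame}, fix $s_0$, and let $\bar\theta$ be a local minimizer of $\R$. For every $\varrho>0$ there is $\varrho'>0$ such that, if $\|\theta_0-\bar\theta\|+\|v_0\|+m_0\leq\varrho'$, then $\sum_k\|\theta_{k+1}-\theta_k\|\leq\varrho$.
\end{theorem}
\begin{proof}
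See Appendix \ref{app_convergence}.
\end{proof}

We now present the lemmas behind these results. \textbf{Assumptions \ref{ass_field} and \ref{ass_tame} are in force in all of them.} The letters $c,C$ denote positive constants that may change from line to line. Define the elapsed time, the length and the linearization error by
\begin{gather*}
t_n\coloneqq\sum_{l<n}h_l,\qquad \ell(p,n)\coloneqq\sum_{k=pM}^{nM-1}\|\theta_{k+1}-\theta_k\|,\\
e_n\coloneqq\R(\theta_{(n+1)M})-\R(\theta_{nM})-\sum_{k\in\B_n}g_k\cdot(\theta_{k+1}-\theta_k).
\end{gather*}

\begin{lemma}
\label{basic_lemma}
Every linesearch terminates, and $r_n>\lambda m_n>0$. Every trial epoch satisfies
\begin{equation}
V_n-V_{n+1}\geq d_n-e_n.
\label{balance}
\end{equation}
For the accepted epochs and $p\leq n$,
\begin{gather}
E_n-E_{n+1}=h_nr_n,\qquad \R(\theta_{nM})\leq V_n<E_n,\qquad \lambda\sum_{l<n}d_l\leq E_0-V_n,
\label{decrease}\\
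m_n\geq4^{-(t_n-t_p)}\Big(m_p+\sum_{l=p}^{n-1}d_l\Big),
\label{memory}\\
\ell(p,n)^2\leq\frac{2(t_n-t_p)}{\epsilon_a\bb^2}\sum_{l=p}^{n-1}d_l.
\label{short_length}
\end{gather}
\end{lemma}
\begin{proof}
Suppose $r_n>\lambda m_n>0$, as is the case for $n=0$, and let the trial duration tend to $0$. The $D_i$ are locally bounded, so the $M$ trial states tend to the initial state of the epoch. Hence $d_n\to0$, $L_n\to\R(\theta_{nM})$, $r_{n+1}\to r_n$ and $m_{n+1}\to m_n$. Since $\Lambda(h_n)\to\lambda$, both tests eventually hold. Then \eqref{test1} gives $r_{n+1}>\lambda m_{n+1}>0$.

From $s_{k+1}\geq(1-\tau_k)^2s_k$ we get $(1-\tau_k)P_{k+1}\leq P_k$. By Young's inequality,
\begin{equation*}
g_k\cdot(\theta_{k+1}-\theta_k)=-2T_{k+1}+(1-\tau_k)v_k\cdot P_{k+1}v_{k+1}\leq T_k-T_{k+1}-\tau_kT_{k+1}.
\end{equation*}
Summing over $\B_n$ gives \eqref{balance}. The first two claims of \eqref{decrease} follow from the definitions. The third follows from
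\begin{equation*}
\lambda\sum_{l<n}d_l=\lambda\Big(m_n-m_0+\sum_{l<n}h_lm_l\Big)\leq r_n+E_0-E_n.
\end{equation*}
For \eqref{memory}, unroll \eqref{averages} and use $1-h\geq4^{-h}$ on $[0,1/2]$. Finally, \eqref{short_length} follows from $\|P_kv_k\|^2\leq2T_k/\epsilon_a$ and the Cauchy--Schwarz inequality.
\end{proof}

The first difficulty is to show that $t_n\to+\infty$. A single error $e_n$ can be of order $h_n$. But inertia prevents the trajectory from zigzagging, and along such a path the errors have a small sum. The next lemma replaces the descent lemma.

\begin{lemma}[Discrete chain rule]
\label{chain_lemma}
Suppose that $(\theta_k)$ is bounded. There is $C$ with the following property. Consider the accepted epochs $p,\dots,n-1$, followed by any trial for epoch $n$. If each of them has duration at most $\sigma\leq1$ and their total duration is at most $2$, then $\sum_{l=p}^n|e_l|\leq C\sqrt\sigma$.
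\end{lemma}
\begin{proof}
See Appendix \ref{app_tame}.
\end{proof}

Because $\Lambda$ is increasing, only the errors made since the last long epoch matter.

\begin{lemma}
\label{accept_lemma}
Consider a trial of duration $h_n=h$ for epoch $n$. Let $p\leq n$ be the largest index such that $p=0$ or $h_{p-1}\geq2h$. Set $\pi_l\coloneqq\prod_{j=l+1}^n(1-h_j)$ and $\omega\coloneqq\sum_{l=p}^n\pi_l|e_l|$. Then \eqref{test1} holds as soon as
\begin{equation*}
\omega\leq\frac{(1-\lambda)r_n}{4\log_2^2(2/h)}.
\end{equation*}
\end{lemma}
\begin{proof}
For $\mu\leq1$, \eqref{averages} and \eqref{balance} give
\begin{equation}
r_{l+1}-\mu m_{l+1}\geq(1-h_l)(r_l-\mu m_l)-|e_l|.
\label{reserve}
\end{equation}
If $r_n\geq2m_n$, take $\mu=1$ and $l=n$. This gives $r_{n+1}-m_{n+1}\geq r_n/4-\omega\geq0$.

Otherwise $m_{n+1}\geq m_n/2\geq r_n/4$, and we take $\mu=\Lambda(2h)$. We have $r_p\geq\mu m_p$, either because $r_0=m_0$ or because epoch $p-1$ passed \eqref{test1}. Iterating \eqref{reserve} gives $r_{n+1}-\mu m_{n+1}\geq-\omega$. Therefore
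\begin{equation*}
r_{n+1}-\Lambda(h)m_{n+1}\geq\big(\Lambda(2h)-\Lambda(h)\big)\frac{r_n}{4}-\omega\geq0,
\end{equation*}
since $\Lambda(2h)-\Lambda(h)\geq(1-\lambda)/\log_2^2(2/h)$.
\end{proof}

\begin{lemma}
\label{step_lemma}
Suppose that $(\theta_k)$ is bounded, and let $\nu>2$. There is $c>0$ such that $h_n\geq c\min_{l\leq n}r_l^\nu$ for all $n$. Moreover $t_n\to+\infty$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_convergence}.
\end{proof}

The second difficulty is the convergence of the whole sequence. The vectors $g_k$ need not tend to $0$, and only their averages are small. A small average is not enough. For $\R(x)=|x|$, subgradients sampled at distance $\delta$ can average to $0$ while the mean of $\R$ is of order $\delta$, whereas a KL argument needs $o(\delta)$. The missing information is that the \textbf{correlation between subgradients and positions} is of order $\delta^2$. Inertial dynamics supply it, as in the virial theorem of mechanics.

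Given finitely many weights $w_l\geq0$ with sum $1$, write $\av{X_{l,i}}\coloneqq\sum_lw_l\frac1M\sum_{i=1}^MX_{l,i}$.

\begin{lemma}[KL inequality for averages]
\label{KL_lemma}
For each $A>0$ there is a definable function $\psi:\Rb\to[0,1]$, with $1/\psi$ locally integrable, that has the following property. Let $\|x\|\leq A$, $\delta>0$ and $y\in\Rb$. Suppose that some weights $w_l$, points $x_{l,i}$ and vectors $g_{l,i}\in D_i(x_{l,i})$ satisfy
\begin{equation}
\|x_{l,i}-x\|\leq\delta,\quad\|\av{g_{l,i}}\|\leq\delta,\quad|\av{g_{l,i}\cdot(x_{l,i}-x)}|\leq\delta^2,\quad|y-\av{\R_i(x_{l,i})}|\leq\delta^2.
\label{KL_conditions}
\end{equation}
Then $\delta\geq\psi(y)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_tame}.
\end{proof}

We check \eqref{KL_conditions} on windows of fixed duration. Time windows are a standard device in stochastic approximation \cite{Tadic}, and averages of subgradients along trajectories are studied in \cite{BPR}.

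\begin{lemma}
\label{window_lemma}
Let $t\geq0$ be such that $t_n\geq t+3$ for some $n$. Set $W\coloneqq\{n:t\leq t_n<t+3\}$ and $Q\coloneqq\sum_{n\in W}d_n$. Suppose that $\|\theta_k\|,\|s_k\|\leq A$ throughout the epochs of $W$, endpoints included, and let $x$ be their first iterate. There are probability weights $(w_n)_{n\in W}$ such that, with $\av{X_k}\coloneqq\sum_nw_n\frac1M\sum_{k\in\B_n}X_k$,
\begin{gather*}
\|\theta_k-x\|\leq C\sqrt Q\ \text{ throughout }W,\qquad\|\av{g_k}\|\leq C\sqrt Q,\qquad|\av{g_k\cdot(\theta_k-x)}|\leq CQ,\\
\sum_{n\in W}w_n|E_n-L_n|\leq C\Big(Q+\sum_{n\in W}h_nr_n\Big).
\end{gather*}
The constant $C$ depends only on $A$, $M$, $\bb$, $\epsilon_a$ and $f_2$.
\end{lemma}
\begin{proof}
See Appendix \ref{app_convergence}.
\end{proof}

The last two lemmas give a discrete version of Kurdyka's length bound for gradient curves \cite{Kurdyka}. See \cite{JLL} for such a bound for smooth Momentum.

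\begin{lemma}[Length formula]
\label{length_lemma}
Let $p\leq q$, and suppose that $\|\theta_k\|,\|s_k\|\leq A$ for $pM\leq k\leq qM$. With $\psi$ given by Lemma \ref{KL_lemma},
\begin{equation}
\ell(p,q+1)\leq C\int_{E_q}^{E_p}\frac{dy}{\psi(y)}+C\sqrt{m_{q+1}},
\label{length_formula}
\end{equation}
where $C$ depends only on $A$, $M$, $\bb$, $\epsilon_a$, $f_2$ and $\lambda$.
\end{lemma}
\begin{proof}
Let $J\coloneqq\lfloor t_q-t_p\rfloor$. For $0\leq j\leq J$, let $n_j\leq q$ be the first index with $t_{n_j}\geq t_p+j$. Fix $j\leq J-4$. Consider the window starting at $t=t_p+j$, with dissipation $Q$, and set $\Delta\coloneqq E_{n_j}-E_{n_{j+4}}>0$.

The epochs $n_{j+3}\leq n<n_{j+4}$ have total duration at least $1/2$. By \eqref{memory}, they satisfy $r_n\geq\lambda4^{-4}Q$. So \eqref{decrease} gives $Q\leq C\Delta$.

Note that $\av{\R_{i_k}(\theta_k)}=\sum_nw_nL_n$. By Lemma \ref{window_lemma}, conditions \eqref{KL_conditions} therefore hold with $\delta=C\sqrt\Delta$ for \emph{every} $y\in[E_{n_{j+4}},E_{n_j}]$. Hence $\psi\leq C\sqrt\Delta$ on this interval, whose length is $\Delta$. With \eqref{short_length},
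\begin{equation*}
\ell(n_j,n_{j+1})\leq C\sqrt\Delta\leq C\int_{E_{n_{j+4}}}^{E_{n_j}}\frac{dy}{\psi(y)}.
\end{equation*}
Almost every $y$ lies in at most four of these intervals, so summing over $j$ gives the first term of \eqref{length_formula}. The remaining epochs, from $n_{\max(J-3,0)}$ to $q$, have total duration at most $5$. By \eqref{memory} and \eqref{short_length}, their length is at most $C\sqrt{m_{q+1}}$.
\end{proof}

\section{Convergence Rates}
\label{sec_rates}

\begin{theorem}
\label{rate_th}
Assume \ref{ass_field} and \ref{ass_tame}, and let $(\theta_k)$ be a bounded trajectory with limit $\theta^*$.
\begin{itemize}
\item For every $\kappa<1/5$ there is $C$ such that $\R(\theta_{nM})-\R(\theta^*)\leq Cn^{-\kappa}$ for all $n\geq1$.
\item If the structure is polynomially bounded, there is $\kappa'>0$ such that $\|\theta_k-\theta^*\|=\mathcal{O}(k^{-\kappa'})$.
\end{itemize}
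\end{theorem}
\begin{proof}
See Appendix \ref{app_rates}.
\end{proof}

The next result shows that the rule stops reducing the time step when the problem is smooth and the mini-batches agree at the limit. The algorithm does not need to be told so.

\begin{theorem}
\label{smooth_th}
Assume \ref{ass_field} and \ref{ass_tame}, and let $(\theta_k)$ be a bounded trajectory with limit $\theta^*$. Suppose that near $\theta^*$ each $\R_i$ has a Lipschitz gradient, $D_i=\{\nR_i\}$, and the strong growth condition $\|\nR_i\|\leq C\|\nR\|$ holds. Then $\inf_k\eta_k>0$. If moreover $\|\nR(\theta)\|\geq c|\R(\theta)-\R(\theta^*)|^{1-\alpha}$ near $\theta^*$, then:
\begin{itemize}
\item if $\alpha=\frac12$, there is $c'>0$ such that $\|\theta_k-\theta^*\|=\mathcal{O}(e^{-c'k})$;
\item if $0<\alpha<\frac12$, then $\|\theta_k-\theta^*\|=\mathcal{O}\big(k^{-\frac{\alpha}{1-2\alpha}}\big)$.
\end{itemize}
\end{theorem}
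\begin{proof}
See Appendix \ref{app_rates}.
\end{proof}

\begin{remark}
Strong growth is automatic for $M=1$. It also holds when $\alpha=1/2$ and $\theta^*$ minimizes every $\R_i$, because then $\|\nR_i\|^2\leq C(\R_i-\R_i(\theta^*))\leq C\|\nR\|^2$ near $\theta^*$. Smoothness is needed only near the limit, so the trajectory may cross kinks before it gets there.
\end{remark}

\section{Discussion on the hyperparameters}
\label{sec_hyper}

None of the results links a hyperparameter to the function, except for the smallness of $m_0$ in Theorem \ref{stability_th}. This parameter is the amount by which the energy may rise above its initial value, since $V_n<E_0=V_0+m_0$. The factors $f_1$ and $f_2$ govern the cost of backtracking, and the counting argument of \cite{BPT} carries over.

\begin{theorem}
\label{cost_th}
Assume \ref{ass_field} and \ref{ass_tame}. Along a bounded trajectory, the number $C_n$ of trials needed to accept $n$ epochs satisfies
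\begin{equation*}
\frac{C_n}{n}\leq1+\frac{\log(8f_2)}{\log f_1}+\mathcal{O}\left(\frac1n\right).
\end{equation*}
\end{theorem}
\begin{proof}
Epoch $l\geq1$ needs at most $1+\log(f_2h_{l-1}/h_l)/\log f_1$ trials. These bounds telescope. Since $r_l\geq\lambda2^{-l}m_0$, Lemma \ref{step_lemma} with $\nu=3$ gives $h_n\geq c8^{-n}$, and the claim follows.
\end{proof}

The rates of Section \ref{sec_rates} therefore keep their form when rejected epochs are counted.

\section{Conclusion}

Averaging the Lyapunov inequality extends the energy linesearch of \cite{BPT} to nonsmooth definable costs, mini-batches and Adam scaling. It preserves the finite length of bounded trajectories and the stability of local minimizers.

The analysis has limits. It relies on inertia, so it does not cover RMSProp without momentum. It needs complete epochs, which excludes sampling with replacement. For $M>1$, the set $\frac1M\sum_i\partial\R_i$ can be larger than $\partial\R$. The constants in the rates depend on the function, on $N$ and $M$, and on the trajectory. We do not claim that the exponent $1/5$ is optimal, and we have not tested the method numerically.

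\newpage
\appendix

\section{Algorithm}
\label{app_algo}

\begin{algorithm}[ht]
\caption{Momentum ($\gamma=0$) and Adam ($\gamma>0$) with the averaged Lyapunov rule}
\label{algo}
\begin{algorithmic}
\REQUIRE $\theta_0$, $v_0$, $s_0\geq0$, $m_0>0$, $\bb>0$, $\epsilon_a>0$, $\gamma\in[0,1]$, $\lambda\in\,]0,1[$, $f_1>1$, $f_2>1$.
\STATE $r_0\leftarrow m_0$, \quad $h\leftarrow1/2$
\FOR{$n\geq0$}
\REPEAT
\STATE $h_n\leftarrow h$, \quad $h\leftarrow h/f_1$
\STATE from $(\theta_{nM},v_{nM},s_{nM})$, apply \eqref{update} once to each mini-batch, with $\tau_k=h_n/M$
\STATE compute $V_{n+1}$, $d_n$, $L_n$, then $r_{n+1}$ and $m_{n+1}$ by \eqref{averages}
\UNTIL{\eqref{test1} and \eqref{test2} hold}
\STATE $h\leftarrow\min(f_2h_n,1/2)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proofs of the geometric lemmas}
\label{app_tame}

We use three standard facts on o-minimal structures \cite[Section 4]{DM}.
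\begin{enumerate}
\item[(O1)] \emph{Definable choice.} A definable family of nonempty sets has a definable selection.
\item[(O2)] \emph{Uniform monotonicity.} Consider a definable family of maps from an interval to $\Rb^d$. There is an integer $J$ such that, for each member, removing at most $J$ points leaves intervals on which every coordinate is $C^1$ and monotone (possibly constant).
\item[(O3)] \emph{Power growth.} In a polynomially bounded structure, a positive definable function on $]0,a[$ is equivalent at $0^+$ to $cy^b$, for some $c>0$ and $b\in\Rb$.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{chain_lemma}]
We bound the variation of the velocity, study the subgradients in a thin tube around a segment, and then cover the path by such tubes.

\proofpart{1}{The velocity has bounded variation.}
Since $(\theta_k)$ is bounded, so is $(g_k)$. The updates of $v_k$ and $s_k$ are convex combinations with $g_k/\bb$ and $g_k^2$, so these sequences are bounded too. A trial epoch makes $M$ steps of bounded duration from an accepted state. By induction over these steps, all trial states and subgradients lie in a fixed bounded set. Let $K$ be a closed ball containing all accepted and trial values of $\theta$.

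Write $\theta_{k+1}=\theta_k+\tau_ku_k$, with $u_k\coloneqq-P_{k+1}v_{k+1}/\bb$. We have $\|v_{k+1}-v_k\|\leq C\tau_k$. Each coordinate of $\sqrt{s_k}$ is bounded and decreases by at most $C\tau_k$ in one step. So its total variation over a duration $2$ is bounded, and the same holds for $P_k$. Hence there is $U$, independent of the epochs under consideration, such that on them
\begin{equation}
\max_k\|u_k\|+\sum_k\|u_{k+1}-u_k\|\leq U.
\label{variation}
\end{equation}

\proofpart{2}{Subgradients in a tube.}
For $x\in K$, $\|u\|\leq U$, $\rho\in[0,2U]$ and $t\in[0,2]$, let $G_i^+(t)$ and $G_i^-(t)$ be the maximum and the minimum of $g\cdot u$ over the compact set
\begin{equation*}
\{(z,g):\|z\|\leq\rho,\ g\in D_i(x+tu+z)\}.
\end{equation*}
We claim that, uniformly in $(x,u,\rho)$,
\begin{equation}
\operatorname{Var}_{[0,2]}G_i^\pm\leq C,\qquad\int_0^2(G_i^+-G_i^-)\,dt\leq C\rho.
\label{tube}
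\end{equation}
The functions $G_i^\pm$ form a uniformly bounded definable family, so (O2) gives the first bound.

For the second, use (O1) to choose a maximizer $(z(t),g(t))$ that is definable in $(t,x,u,\rho)$. By (O2), $[0,2]$ splits into a uniformly bounded number of intervals $]a,b[$ on which the coordinates of $z$ are $C^1$ and monotone. On such an interval $\int_a^b\|z'\|\leq2N\rho$, and \eqref{chain_rule} gives, almost everywhere,
\begin{equation*}
\frac{d}{dt}\R_i(x+tu+z(t))=G_i^+(t)+g(t)\cdot z'(t).
\end{equation*}
All the points involved lie in a fixed ball, on which $\R_i$ is Lipschitz and $D_i$ is bounded. Integrating, we get
\begin{equation*}
\Big|\int_a^bG_i^+\,dt-\R_i(x+bu)+\R_i(x+au)\Big|\leq C\rho.
\end{equation*}
Summing over the intervals shows that $\int_0^2G_i^+$ is within $C\rho$ of $\R_i(x+2u)-\R_i(x)$. The same is true of $\int_0^2G_i^-$, which proves \eqref{tube}.

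\proofpart{3}{Summation.}
Group the epochs into consecutive blocks, closing a block as soon as its duration reaches $\sqrt\sigma$. There are at most $3/\sqrt\sigma$ blocks, each of duration at most $2\sqrt\sigma$.

Fix a block of duration $S$. Let $x$ be its first iterate, $u$ its first velocity, and $b$ the sum of the $\|u_{k+1}-u_k\|$ inside it. Let $x(t)$, $t\in[0,S]$, be the piecewise affine path through its iterates, with velocities $u_k$. Then $\|x'(t)-u\|\leq b$ and $\|x(t)-x-tu\|\leq\rho\coloneqq bS$. We use the functions $G_i^\pm$ associated with $(x,u,\rho)$.

Let $l$ be an epoch of the block and $I\subset[0,S]$ its closed time interval. Let $k\in\B_l$ and $i=i_k$. The number $g_k\cdot u_k$ belongs to
\begin{equation*}
\big[\inf_IG_i^--Cb,\ \sup_IG_i^++Cb\big].
\end{equation*}
By \eqref{chain_rule}, so does $\frac{d}{dt}\R_i(x(t))$ for almost every $t\in I$. Since $I$ has length $h_l\leq\sigma$,
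\begin{multline*}
\big|\R_i(\theta_{(l+1)M})-\R_i(\theta_{lM})-h_l\,g_k\cdot u_k\big|\\
\leq\int_I(G_i^+-G_i^-)\,dt+\sigma\big(\operatorname{Var}_IG_i^++\operatorname{Var}_IG_i^-\big)+Cbh_l.
\end{multline*}
Each mini-batch occurs once in the epoch, so $e_l$ is the mean over $k\in\B_l$ of the expression inside the absolute value. By \eqref{tube}, the sum of the $|e_l|$ over the block is at most $C(bS+\sigma)$. By \eqref{variation}, the sum over all the blocks is at most $C(2U+3)\sqrt\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{KL_lemma}]
We follow Kurdyka's idea of differentiating along a definable curve of worst points \cite{Kurdyka}, applied here to rescaled clouds of points.

Let $l$ range over $\{1,\dots,N+3\}$. Let $\Gamma$ be the set of tuples $\zeta=(x,\delta,\xi,(w_l),(z_{l,i}),(g_{l,i}))$ such that $w$ is a probability vector and
\begin{gather*}
\|x\|\leq A,\qquad\delta\in[0,1],\qquad|\xi|\leq1,\qquad\|z_{l,i}\|\leq1,\\
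g_{l,i}\in D_i(x+\delta z_{l,i}),\qquad\|\av{g_{l,i}}\|\leq\delta,\qquad|\av{g_{l,i}\cdot z_{l,i}}|\leq\delta.
\end{gather*}
This set is compact and definable. The function $F(\zeta)\coloneqq\av{\R_i(x+\delta z_{l,i})}+\xi\delta^2$ is continuous and definable on it. For $y\in F(\Gamma)$, let $\psi(y)$ be the minimum of $\delta$ over $\Gamma\cap\{F=y\}$. For other $y$, let $\psi(y)=1$.

Suppose that \eqref{KL_conditions} holds. If $\delta>1$ there is nothing to prove. Otherwise, the three averages in \eqref{KL_conditions} form a convex combination of vectors of $\Rb^{N+2}$ indexed by $l$. By Carath\'eodory's theorem, $N+3$ indices suffice to obtain the same averages. Set $z_{l,i}=(x_{l,i}-x)/\delta$ and $\xi=(y-\av{\R_i(x_{l,i})})/\delta^2$. This gives a point of $\Gamma$ at which $F=y$, so $\delta\geq\psi(y)$.

It remains to prove that $1/\psi$ is integrable on $F(\Gamma)$, which is a finite union of points and bounded intervals. By (O1), choose a definable minimizer $y\mapsto\zeta(y)$. It is bounded, so by (O2) it is piecewise $C^1$ and $\int\|\zeta'\|<+\infty$. Differentiate $F(\zeta(y))=y$, using \eqref{chain_rule} and $\sum_lw_l'=0$. For almost every $y\in F(\Gamma)$,
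\begin{multline*}
1=\sum_lw_l'\,\frac1M\sum_i\big[\R_i(x+\delta z_{l,i})-\R_i(x)\big]+\av{g_{l,i}}\cdot x'\\
+\av{g_{l,i}\cdot z_{l,i}}\,\delta'+\delta\av{g_{l,i}\cdot z_{l,i}'}+\xi'\delta^2+2\xi\delta\delta'.
\end{multline*}
Each term is at most $C\delta\|\zeta'\|$ in absolute value, and $\delta=\psi(y)$. Hence $1/\psi\leq C\|\zeta'\|$ almost everywhere on $F(\Gamma)$.
\end{proof}

\section{Convergence and stability proofs}
\label{app_convergence}

\begin{proof}[Proof of Lemma \ref{step_lemma}]
Consider a trial of duration $h$, with the notation of Lemma \ref{accept_lemma}. The epochs $p,\dots,n$ have duration at most $2h$. Group them according to the integer part $j$ of $t_{n+1}-t_{l+1}$. Each group has total duration at most $3/2$, and $\pi_l\leq e^{-j}$ on it. So Lemma \ref{chain_lemma} gives $\omega\leq C\sqrt h$. Trial states are uniformly bounded (Part 1 of the proof of that lemma), so the left-hand side of \eqref{test2} is at most $Ch$.

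Both $h$ and $\sqrt h\log_2^2(2/h)$ are at most $Ch^{1/\nu}$. Hence there is $c>0$ such that every trial with $h\leq cr_n^\nu$ is accepted. Decrease $c$ so that $H_n\coloneqq c\min_{l\leq n}r_l^\nu\leq1/2$. If the first trial of epoch $n$ is accepted, then $h_n\geq h_{n-1}$, or $h_0=1/2$. If it is not, then $f_1h_n$ was rejected, so $f_1h_n>H_n$. Since $H_n$ is nonincreasing, induction gives $h_n\geq H_n/f_1$.

If $(t_n)$ were bounded, then $r_n\geq\lambda4^{-t_n}m_0$ would be bounded away from $0$. So would $h_n$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{window_lemma}]
Sums over $k$ run over the steps of the epochs in $W$. Their total duration is at most $4$, so the first bound follows from \eqref{short_length}. Since $\|s_k\|\leq A$, we also have
\begin{equation}
\sum_k\tau_k\|v_{k+1}\|^2\leq CQ,\qquad\sum_k\tau_k\|v_{k+1}\|\leq C\sqrt Q.
\label{kinetic}
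\end{equation}

Let $\chi_n\coloneqq\max(0,1-|t_n-t-2|)$. It vanishes outside $W$ and at the first epoch of $W$. Set $Z\coloneqq\sum_n\chi_nh_n$ and $w_n\coloneqq\chi_nh_n/Z$. The epochs with $t+3/2\leq t_n<t+5/2$ have total duration at least $1/2$, and $\chi_n\geq1/2$ on them. So $Z\geq1/4$. Writing $\tilde\chi_k\coloneqq\chi_n$ for $k\in\B_n$, we have
\begin{equation*}
\av{X_k}=\frac1Z\sum_k\tau_k\tilde\chi_kX_k,\qquad|\tilde\chi_{k+1}-\tilde\chi_k|\leq M\tau_k,\qquad\tau_{k+1}\leq f_2\tau_k.
\end{equation*}

Let $\phi_k$ be vectors that vanish whenever $\tilde\chi_k=0$. Since $\tau_kg_k=\bb\,(v_{k+1}-(1-\tau_k)v_k)$, summation by parts gives
\begin{equation*}
\sum_k\tau_k\,\phi_k\cdot g_k=\bb\sum_k\big(\phi_k-\phi_{k+1}+\tau_{k+1}\phi_{k+1}\big)\cdot v_{k+1}.
\end{equation*}
If $\phi_k$ is $\tilde\chi_k$ times a fixed unit vector, the bracket has norm at most $C\tau_k$. If $\phi_k=\tilde\chi_k(\theta_k-x)$, it has norm at most $C\tau_k(\sqrt Q+\|v_{k+1}\|)$. With \eqref{kinetic}, these two choices give the second and third bounds.

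Finally, \eqref{test2} gives $|E_n-L_n|\leq2r_n+T_{nM}$. We have $w_n\leq4h_n$. If $w_n>0$, then $n-1\in W$ and $h_nT_{nM}\leq f_2h_{n-1}T_{nM}\leq f_2Md_{n-1}$. This proves the last bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main_th}]
Termination is part of Lemma \ref{basic_lemma}. We first treat bounded trajectories, and then the two criteria for boundedness.

\proofpart{1}{Finite length.}
Suppose that $(\theta_k)$ is bounded, so that $(s_k)$ and $(v_k)$ are bounded too. Lemma \ref{step_lemma} gives $t_n\to+\infty$, that is, $\sum\eta_k=+\infty$. By \eqref{decrease}, $E_n$ decreases to a finite limit $E_\infty$ and $\sum d_n<+\infty$. For $p\leq n$,
\begin{equation}
m_n\leq e^{-(t_n-t_p)}m_p+\sum_{l\geq p}d_l,
\label{m_to_zero}
\end{equation}
so $m_n\to0$. Letting $q\to+\infty$ in \eqref{length_formula}, we obtain
\begin{equation}
\ell(p,\infty)\leq C\int_{E_\infty}^{E_p}\frac{dy}{\psi(y)}<+\infty.
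\label{tail}
\end{equation}
Thus $\theta_k$ converges to some $\theta^*$.

\proofpart{2}{The limit is critical and the velocity vanishes.}
Apply Lemma \ref{window_lemma} with $t\to+\infty$. Then $Q\to0$, so $\av{g_k}\to0$. We can write $\av{g_k}=\frac1M\sum_i\bar g_i$, where $\bar g_i$ is a convex combination of elements of $D_i$ at points that tend to $\theta^*$. Since $D_i$ is locally bounded, with a closed graph and convex values, $\operatorname{dist}(\bar g_i,D_i(\theta^*))\to0$. Hence $\theta^*$ is critical.

The last bound of Lemma \ref{window_lemma} also tends to $0$, and $L_n\to\R(\theta^*)$. Therefore
\begin{equation}
E_\infty=\R(\theta^*).
\label{limit_level}
\end{equation}
It follows that $T_{nM}\leq E_n-\R(\theta_{nM})\to0$, so $v_{nM}\to0$. For $nM<k\leq(n+1)M$, we have both $\|v_k-v_{nM}\|\leq Ch_n$ and $h_n\|v_k\|^2\leq Cd_n$. Use the first bound if $h_n\leq d_n^{1/3}$ and the second otherwise. This gives $\|v_k\|\leq\|v_{nM}\|+Cd_n^{1/3}\to0$.

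\proofpart{3}{Boundedness.}
If $\R$ is coercive, then $\R(\theta_{nM})\leq E_0$ bounds $(\theta_{nM})$. Moreover $d_n\leq r_n\leq E_0-\min\R$, so \eqref{short_length} bounds the other iterates.

Now let $\gamma=0$, so that $s_k=s_0$, and suppose that $\|\theta_{nM}\|$ does not tend to $+\infty$. Choose $A\geq\|s_0\|$ such that $\|\theta_{pM}\|\leq A-1$ for infinitely many $p$. Using \eqref{decrease} along these indices, we see that $(E_n)$ converges and $\sum d_n<+\infty$. If $(t_n)$ is bounded, \eqref{short_length} bounds the trajectory. Otherwise $m_n\to0$ by \eqref{m_to_zero}. We can then choose one of the indices $p$ above so that the right-hand side of \eqref{length_formula} is less than $1$ for all $q\geq p$. By induction on $q$, Lemma \ref{length_lemma} gives $\|\theta_k\|\leq A$ for all $k\geq pM$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{clarke_cor}]
Arguments of this type appear in \cite{BHS}. By \cite[Theorem 1]{BP}, there is a Borel set $\Omega$ of full measure on which $D_i=\{\nR_i\}$ for all $i$. Fix $\tau$ and $i$, and let $\eta=\tau/\bb$. For $\theta\in\Omega$, the update \eqref{update} is the composition of
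\begin{align*}
(\theta,v,s)&\mapsto\big(\theta,\ (1-\tau)v+\eta\nR_i(\theta),\ (1-\gamma\tau)s+\gamma\tau\nR_i(\theta)^2\big),\\
(\theta,v,s)&\mapsto\big(\theta-\eta v/(\epsilon_a+\sqrt s),\ v,\ s\big).
\end{align*}
Each map fixes some variables and is an injective affine map of the others. By Fubini's theorem, preimages of null sets are null. The possible durations form a countable set, so there are countably many finite sequences of pairs $(\tau,i)$. Hence, for almost every initial state, all possible iterates lie in $\Omega$. Then $g_k\in\partial\R_{i_k}(\theta_k)$, and Part 2 above applies with $\partial\R_i$ in place of $D_i$. If $\gamma=0$, the same argument works in the variables $(\theta,v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stability_th}]
We may suppose that $\bar\theta$ minimizes $\R$ on the closed ball $K$ of center $\bar\theta$ and radius $2\varrho$. There is $A$, depending only on $K$, $s_0$ and the $D_i$, such that $\|\theta_k\|,\|s_k\|\leq A$ as long as the iterates stay in $K$.

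Take $\varrho'\leq\varrho$, and suppose that $\ell(0,q)\leq\varrho$, as is the case for $q=0$. Then $\theta_0,\dots,\theta_{qM}\in K$. So $\R(\bar\theta)\leq E_q\leq E_0$ and $r_q\leq E_0-\R(\bar\theta)$. By \eqref{test2}, $m_{q+1}\leq m_q+d_q\leq(1+1/\lambda)r_q$. Lemma \ref{length_lemma} yields
\begin{equation*}
\ell(0,q+1)\leq C\int_{\R(\bar\theta)}^{E_0}\frac{dy}{\psi(y)}+C\sqrt{E_0-\R(\bar\theta)},
\end{equation*}
where $C$ and $\psi$ do not depend on $q$, $\theta_0$, $v_0$ or $m_0$. As $\varrho'\to0$, $E_0=\R(\theta_0)+T_0+m_0$ tends to $\R(\bar\theta)$. For $\varrho'$ small enough the right-hand side is therefore at most $\varrho$, which completes the induction.
\end{proof}

\section{Proofs of the rates}
\label{app_rates}

Set $Y_n\coloneqq E_n-\R(\theta^*)$. By \eqref{decrease} and \eqref{limit_level}, $Y_n$ decreases strictly to $0$, and
\begin{equation}
Y_n=\R(\theta_{nM})-\R(\theta^*)+T_{nM}+r_n,\qquad Y_n-Y_{n+1}=h_nr_n.
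\label{gap}
\end{equation}
In particular $r_n\to0$. For $b>0$, convexity gives $Y_{n+1}^{-b}-Y_n^{-b}\geq bY_n^{-b-1}(Y_n-Y_{n+1})$. Hence
\begin{equation}
Y_n-Y_{n+1}\geq cY_n^{1+b}\ \text{ for large }n\quad\Longrightarrow\quad Y_n=\mathcal{O}(n^{-1/b}).
\label{gronwall}
\end{equation}
When $t_n\geq3$, the \emph{window before $n$} is the window of Lemma \ref{window_lemma} with $t=t_n-3$. Its last iterate is $\theta_{nM}$. By \eqref{memory}, its dissipation $Q_n$ satisfies
\begin{equation}
Q_n\leq4^3m_n\leq Cr_n.
\label{Qn}
\end{equation}

\begin{proof}[Proof of Theorem \ref{rate_th}]
We show that $r_n\geq cY_n^2$ by bounding the terms of \eqref{gap}, and then apply Lemma \ref{step_lemma}.

\proofpart{1}{The potential energy.}
The zero set of $\psi$ is definable and null, hence finite. By (O2), $(y-E_\infty)/\psi(y)$ has a limit in $[0,+\infty]$ as $y\downarrow E_\infty$. This limit is $0$ because $1/\psi$ is locally integrable. So $y-E_\infty\leq\psi(y)$ for all $y$ near $E_\infty$.

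On the window before $n$, let $y\coloneqq\av{\R_{i_k}(\theta_k)}$, which tends to $E_\infty$ as $n\to+\infty$. Lemmas \ref{window_lemma} and \ref{KL_lemma}, with $\delta=C\sqrt{r_n}$, give $\psi(y)\leq C\sqrt{r_n}$. The $\R_i$ are locally Lipschitz, so $|\R(\theta_{nM})-y|\leq C\sqrt{Q_n}$. For large $n$ we obtain $\R(\theta_{nM})-\R(\theta^*)\leq C\sqrt{r_n}$.

\proofpart{2}{The kinetic energy.}
Choose $C_1>\sup_k\|v_k\|$ such that $\|v_{k+1}-v_k\|\leq C_1\tau_k$. Let $a\coloneqq\|v_{nM}\|/(2C_1)\leq1/2$. The steps that end in the time interval $[t_n-a,t_n]$ belong to the window before $n$. They have total duration at least $a$, and they satisfy $\|v_{k+1}\|\geq\|v_{nM}\|/2$. By \eqref{kinetic}, $\|v_{nM}\|^3\leq CQ_n$. So $T_{nM}\leq Cr_n^{2/3}$.

\proofpart{3}{Conclusion.}
By \eqref{gap}, $Y_n\leq C\sqrt{r_n}$ for large $n$, and hence for all $n$ after increasing $C$. Since $Y_n$ decreases, Lemma \ref{step_lemma} gives $h_n\geq cY_n^{2\nu}$. Thus $Y_n-Y_{n+1}\geq cY_n^{2\nu+2}$, and \eqref{gronwall} gives $Y_n=\mathcal{O}(n^{-1/(2\nu+1)})$ for every $\nu>2$. As $\R(\theta_{nM})-\R(\theta^*)\leq Y_n$, this proves the first claim.

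In a polynomially bounded structure, (O3) gives $\psi(y)\sim c(y-E_\infty)^b$ as $y\downarrow E_\infty$, and integrability forces $b<1$. By \eqref{tail}, $\|\theta_k-\theta^*\|\leq CY_n^{1-b}$ for $k\in\B_n$ and large $n$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth_th}]
We show that near $\theta^*$ all the errors are small relative to $r_n$.

\proofpart{1}{The recent dissipation controls the state.}
Let $z_k\coloneqq\|v_k\|+\|\nR(\theta_k)\|$, which tends to $0$. By strong growth, any step taken near $\theta^*$ satisfies
\begin{equation}
\|v_{k+1}-v_k\|+\|\theta_{k+1}-\theta_k\|\leq C\tau_kz_k,\qquad z_{k+1}\leq(1+C\tau_k)z_k,
\label{smooth_step}
\end{equation}
the second bound being valid when $\theta_{k+1}$ is also near $\theta^*$. By induction over the $M$ steps, for large $n$ every trial for epoch $n$ stays near $\theta^*$ and satisfies \eqref{smooth_step}.

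Consider the window before $n$, with first iterate $x$. Since $\av{\nR_{i_k}(x)}=\nR(x)$, Lemma \ref{window_lemma} and the Lipschitz continuity of the gradients give $\|\nR(\theta_k)\|\leq C\sqrt{Q_n}$ throughout the window. The window has duration at least $5/2$, so by \eqref{kinetic} one of its iterates also has $\|v_k\|\leq C\sqrt{Q_n}$. We propagate this bound forward with \eqref{smooth_step}, over a duration at most $4$. Thus there is $n_*$ such that, for $n\geq n_*$,
\begin{equation}
z_k\leq C\sqrt{Q_n}\quad\text{for }nM\leq k\leq(n+1)M,\text{ in every trial for epoch }n.
\label{state_bound}
\end{equation}

\proofpart{2}{The time step is bounded below.}
Consider a trial of duration $h$ for an epoch $n\geq n_*$. By \eqref{smooth_step}, \eqref{state_bound} and \eqref{Qn}, the left-hand side of \eqref{test2} is at most $ChQ_n\leq Chr_n$. So \eqref{test2} holds for all $h$ below a fixed constant.

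Let $x=\theta_{nM}$. The vectors $\nR(x)-\nR_{i_k}(x)$, $k\in\B_n$, sum to zero. With $u_k=-P_{k+1}v_{k+1}/\bb$, a Taylor expansion therefore gives
\begin{equation*}
e_n=\frac hM\sum_{k\in\B_n}\big(\nR(x)-\nR_{i_k}(x)\big)\cdot(u_k-u_{nM})+\mathcal{O}(h^2Q_n).
\end{equation*}
Since $\|s_{k+1}-s_k\|\leq Ch$, we have $\|P_{k+1}-P_k\|\leq C\sqrt h$, and so $\|u_k-u_{nM}\|\leq C\sqrt{hQ_n}$. Hence $|e_n|\leq Ch^{3/2}Q_n$. This applies in particular to the accepted epochs.

Now let $n>n_*$ and $2h\leq h_{n_*}$, so that $p>n_*$ in Lemma \ref{accept_lemma}. Then $\omega\leq C\sqrt h\sum_{l=p}^n\pi_lh_lQ_l$. A given $d_j$ appears in $Q_l$ only if $j<l$ and $t_l\leq t_j+3$. These epochs $l$ have total duration at most $4$, and they satisfy $\pi_l\leq4^4\pi_j$. Consequently
\begin{equation*}
\omega\leq C\sqrt h\sum_{j<n}\pi_jd_j\leq C\sqrt h\,m_n\leq C\sqrt h\,r_n.
\end{equation*}
By Lemma \ref{accept_lemma}, there is $h_*>0$ such that every trial with $n>n_*$ and $h\leq h_*$ is accepted. As in the proof of Lemma \ref{step_lemma}, $h_n\geq\min(h_{n_*},h_*/f_1)$ for all $n\geq n_*$.

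\proofpart{3}{Rates.}
Insert the {\L}ojasiewicz inequality, \eqref{state_bound} and \eqref{Qn} into \eqref{gap}. For large $n$ this gives $Y_n\leq Cr_n^{1/(2-2\alpha)}+Cr_n$. Since $\alpha\leq1/2$ and $r_n\to0$, we get $r_n\geq cY_n^{2-2\alpha}$. By Part 2,
\begin{equation*}
Y_n-Y_{n+1}\geq cr_n\geq cY_n^{2-2\alpha}.
\end{equation*}
So $Y_n$ decays geometrically if $\alpha=1/2$. Otherwise $Y_n=\mathcal{O}(n^{-1/(1-2\alpha)})$ by \eqref{gronwall}. Finally, \eqref{short_length}, \eqref{test2} and the concavity of $y\mapsto y^\alpha$ give
\begin{equation*}
\ell(n,n+1)\leq C\sqrt{r_n}\leq C\,\frac{Y_n-Y_{n+1}}{Y_n^{1-\alpha}}\leq C\big(Y_n^\alpha-Y_{n+1}^\alpha\big).
\end{equation*}
Hence $\|\theta_k-\theta^*\|\leq CY_n^\alpha$ for $k\in\B_n$ and large $n$, and both rates follow.
\end{proof}

\end{document}
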